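# Short Proofs of a Corrected Guarantee for Ordinal Embedding along Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

The main embedding theorem of Anderton [2017, Theorem 4] bounds the distortion of an ordinal embedding whose coordinates are indices along approximate axes. The theorem is false as stated, so it has no proof at full strength. I give a planar counterexample that no change of constants can repair, and then prove two corrected versions from first principles.

The first version assumes that the axes are straight. A short counting argument then gives the claimed bounds for the original algorithm, with the additive errors doubled. If the search for a coordinate covers the whole axis, it gives the claimed distance bound exactly.

The second version keeps the original hypotheses and changes how coordinates are assigned. It still uses $O(dn\log n)$ comparisons. It has no multiplicative distortion, and its additive error is linear in the density parameter for a fixed aspect ratio.

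## 1 Introduction

Ordinal embedding recovers the positions of $n$ points in $\mathbb{R}^d$ from answers to questions of the form "is $a$ closer to $b$ or to $c$?" The method of Anderton [2017, Section 2.2.1] does this without optimization. It chooses $d$ pairs of endpoints and collects a chain of points, called an axis, between each pair. Positions in these chains serve as coordinates. Theorem 4 of that work, which is Theorem 2 of Anderton et al. [2018], is the accuracy guarantee for the method.

This paper answers three questions about the guarantee.

1. (Straight axes) How simple is the proof when each axis lies on a line? It needs one inequality about gaps and a count of the points in an interval (Theorem 1).
2. (General axes) Is the guarantee true as printed? No. Its coordinate bound fails on the line, and its distance bound fails in the plane by an arbitrarily large factor (Propositions 1 and 2).
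3. (Recovery) Do the printed hypotheses still allow distances to be recovered at the same comparison cost? Yes, with different coordinates (Theorem 2).

No theorem of the source is used in the proofs. I do not address its dimensionality estimate.

### 1.1 Mathematical Preliminaries and Notation

Let $X\subset\mathbb{R}^d$ have $n\ge2$ points. For $p\in X$, let $r_p(x)$ be the rank of $x$ when $X$ is sorted by distance from $p$, with ties broken in any fixed way. A comparison reports whether $r_a(b)<r_a(c)$.

Fix distinct endpoints $p,q\in X$. Say that $y$ *beats* $x$ if $r_p(y)<r_p(x)$ and $r_q(y)<r_q(x)$. The *axis* is the set of unbeaten points, written $\widehat{conv}(\{p,q\})$ in the source. List it as
$$p=a_0,\ a_1,\ \ldots,\ a_N=q$$
by increasing $r_p$. Since no member beats another, $r_q$ decreases along the list.

The *lens* of $x$ consists of $x$ and the points that beat it. Every lens contains an axis point, namely its member of least $r_p$. *Lens search* returns the index of the axis point closest to $x$ among those in its lens. *Full search* returns the index of the closest point on the whole axis.

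Given endpoints $p_i,q_i$ for $i=1,\ldots,d$, we use the following notation.

| Symbol | Meaning |
|---|---|
| $m_i$ | Distance from $p_i$ to $q_i$ |
| $x'_i$ | True coordinate $\langle x-p_i,\,q_i-p_i\rangle/m_i$ |
| $\hat x=(\hat x_1,\ldots,\hat x_d)$ | Embedded position of $x$ |

The source makes three assumptions.

- **(H1)** Each closed ball of radius $\epsilon$ centered in $\operatorname{conv}(X)$ contains a point of $X$.
- **(H2)** Each such ball contains at most $k$ points of $X$.
- **(H3)** The $d$ vectors $q_i-p_i$ are orthogonal, and $0\le x'_i\le m_i$ for all $x\in X$ and all $i$.

I read its phrase "ball in $\operatorname{conv}(X)$" as a ball centered there. If only balls contained in the hull counted, thin sets would satisfy (H1) and (H2) vacuously. The counterexamples work under either reading.

**The claim** [Anderton, 2017, Theorem 4]. *Under (H1)–(H3), with coordinates from lens search, some $s\in\mathbb{R}$ satisfies, for all $x,y\in X$ and all $i$,*
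$$(s/k)\,\hat x_i-\epsilon\ \le\ x'_i\ \le\ s\,\hat x_i+\epsilon, \tag{1}$$
$$\|x-y\|-2\epsilon\sqrt d\ \le\ s\,\|\hat x-\hat y\|\ \le\ k\big(\|x-y\|+2\epsilon\sqrt d\big). \tag{2}$$

### 1.2 Related Work

**Embedding along Axes.** Axes and lenses are due to Anderton et al. [2018]. They defer the proof of the claim to an appendix, which I have not seen, so I make no line-by-line comparison with it. I know of no other proof and no earlier correction.

Section 3.2.2 of Anderton [2017] proposes, without an error bound, to calibrate an axis by bisection, read distances from ranks, and position points from those distances. Section 3 below follows that plan with a different calibration. Anderton and Aslam [2019] prove a distance error bound for a landmark method that first embeds a subset.

**Ordinal Rulers.** Measuring distances by repeated approximate midpoints is an established idea. It appears in Kleindessner and von Luxburg [2014], Le Gouic [2015], Ellenberg and Jain [2019], and Fefferman et al. [2025], from whom I take the word "ruler." Lemma 2 instead doubles distances from an endpoint, so that the errors form a geometric series. This summation is the classical device of Hyers [1941], also familiar from shadowing for the doubling map.

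**Convergence Rates.** Arias-Castro [2015] obtains error $O(\epsilon)$ from all quadruple comparisons and reports $O(\sqrt\epsilon)$ from all triples. On the line, Ellenberg and Jain [2019] obtain $O(\epsilon\log(1/\epsilon))$ from triples and show that the exponent $1$ is optimal. Those upper bounds apply to any embedding consistent with the comparisons, whereas Theorem 2 concerns one explicit embedding.

## 2 Embedding by Axis Indices

### 2.1 Gaps along an Axis

Both positive results use (H1) only through the following inequality. Write $m=\|p-q\|$.

**Lemma 1.** *Under (H1), $\ \|a_{j+1}-p\|+\|a_j-q\|\le m+2\epsilon$ for $0\le j<N$.*

*Proof.* The numbers $u=\|a_{j+1}-p\|$ and $v=m-\|a_j-q\|$ lie in $[0,m]$. Suppose $u-v>2\epsilon$. Choose $x\in X$ within $\epsilon$ of the point of the segment $[p,q]$ at distance $(u+v)/2$ from $p$. Then $\|x-p\|<u$ and $\|x-q\|<m-v$. An axis point in the lens of $x$ therefore comes strictly before $a_{j+1}$ and strictly after $a_j$, which is impossible. □

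Let $t_j$ be the true coordinate of $a_j$. Projection does not increase distances, so for $j<N$ the lemma gives
$$m-\|a_j-q\|\ \le\ t_j\ \le\ \|a_j-p\|\ \le\ \|a_{j+1}-p\|\ \le\ m-\|a_j-q\|+2\epsilon. \tag{3}$$

### 2.2 Straight Axes

Call an axis *straight* if it lies on the segment between its endpoints. This is the ideal case that motivates the method.

**Theorem 1.** *Assume (H1)–(H3), suppose every axis is straight, and let $s=2\epsilon$.*

*(a) With full search, (2) holds as printed, and $(s/k)\hat x_i-2\epsilon\le x'_i\le s\hat x_i+\epsilon$.*

*(b) With lens search, (1) and (2) hold with their additive error terms doubled.*

*Proof.* Fix an axis and drop the subscript $i$. By (3) and (H2), the positions $0=t_0<\cdots<t_N=m$ satisfy
$$t_{j+1}-t_j\le s,\qquad t_{j+k}-t_j>s.$$
Averaging shows that the midpoints $\mu_j=(t_{j-1}+t_j)/2$, for $1\le j\le N$, satisfy the same inequalities. By the second inequality, either sequence has at most $k(\Delta/s+1)$ terms in a closed interval of length $\Delta$.

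Put $\mu_0=t_{-1}=0$ and $\mu_{N+1}=t_{N+1}=m$. Let $x$ and $y$ receive indices $j\le l$, and let $\Delta=|x'-y'|$.

(a) Full search gives $\mu_j\le x'\le\mu_{j+1}$. Since $\mu_1\le\epsilon$, we get $x'\le sj+\epsilon$. Since $\mu_1,\ldots,\mu_j$ lie in $[0,x']$, we get $sj\le k(x'+2\epsilon)$. These are the coordinate bounds.

Next, $x'$ and $y'$ both lie in $[\mu_j,\mu_{l+1}]$, and $\mu_{j+1},\ldots,\mu_l$ lie between them. Hence
$$\Delta\le s(l-j)+2\epsilon,\qquad s(l-j)\le k(\Delta+2\epsilon). \tag{4}$$
By (H3), the vector of the $d$ values of $\Delta$ has norm $\|x-y\|$. Taking Euclidean norms in (4) and using the triangle inequality gives (2).

(b) Lens search gives $t_{j-1}\le x'\le t_{j+1}$. Indeed, if $x'<t_{j-1}$, then $a_{j-1}$ is closer to $p$ than $a_j$ is, and closer to $q$ than $x$ is. It thus lies in the lens and is closer to $x$ than $a_j$ is, a contradiction. The other side is symmetric.

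It follows that $x'\le sj+2\epsilon$, and counting $t_0,\ldots,t_{j-1}$ gives $sj\le k(x'+2\epsilon)$. Also, $x'$ and $y'$ lie in $[t_{j-1},t_{l+1}]$, with $t_{j+1},\ldots,t_{l-1}$ between them. So (4) holds with $4\epsilon$ in place of $2\epsilon$, and we take norms as before. □

### 2.3 Counterexamples

Theorem 1(a) has $2\epsilon$ on the left of (1), and it assumes straight axes. The next two examples show why the claim needs both corrections.

**Proposition 1.** *For every $c<2$ there is a set $X\subset\mathbb{R}$ satisfying (H1)–(H3), with $\epsilon=1$ and some $k$, such that under either search no $s$ gives*
$$(s/k)\hat x-c\le x'\le s\hat x+2\qquad\text{for all }x\in X.$$
*In particular, (1) is false.*

*Proof.* Take $k\ge2$ points starting at $0$ with gaps $1/k^2$, followed by $k^2$ further points with gaps $2$. No gap exceeds $2$, and any $k+1$ consecutive points span more than $2$. So the hypotheses hold with $p=0$ and $q$ the last point. Every point is on the axis and receives its own index.

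The last point forces $s\ge(2k^2-2)/(k^2+k-1)$. The point of index $k-1$ forces $s(1-1/k)\le c+1/k$. These conflict for large $k$. □

The distance bound fails because an axis can run sideways. It can then gain many indices while barely advancing, and (H2) does not prevent this.

**Proposition 2.** *For every $C\ge1$ there are a set $X\subset\mathbb{R}^2$ and two axes satisfying (H1)–(H3), with $\epsilon=1$ and $k=12$, such that under either search no $s$ gives*
$$\|x-y\|-C\le s\|\hat x-\hat y\|\le C(\|x-y\|+1)\qquad\text{for all }x,y\in X.$$
*Taking $C=34$ shows that (2) is false.*

*Proof.* Choose an integer $M\ge10C$, put $L=4M^2$, and let
$$X=\{(g,h)\in\mathbb{Z}^2:|g|+|h|\le L\}\ \cup\ \{c_1,\ldots,c_M\},\qquad c_j=\Big(\frac{j}{2M},\,j\Big).$$
The hull is a diamond tiled by unit squares and half-squares with vertices in $X$, so (H1) holds. A unit disc contains at most nine lattice points and three of the $c_j$, so (H2) holds. The endpoints $p=(-L,0)$, $q=(L,0)$ and $(0,\pm L)$ satisfy (H3).

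For the vertical pair, each point off the vertical diagonal is beaten by its projection onto that diagonal. This axis therefore has at most $2L+1$ points.

For the horizontal pair, put $c_0=(0,0)$ and $\theta=1+1/(4M^2)<2$. Then
$$\|c_j-p\|^2=L^2+4Mj+\theta j^2,\qquad \|c_j-q\|^2=L^2-4Mj+\theta j^2.$$
For $0\le j\le M$, the first expression increases and stays below $(L+1)^2$. The second decreases and stays above $(L-1)^2$. Hence no member of the list
$$(-L,0),\ \ldots,\ (0,0),\ c_1,\ \ldots,\ c_M,\ (1,0),\ \ldots,\ (L,0)$$
beats another. Every remaining point $(g,h)$ is beaten by $(g,0)$. Beating is transitive, so this list is the axis, and each of its members receives its own index.

Now $\|\hat p-\hat q\|\le(2L+M)+2L\le5L$, while $\|p-q\|-C\ge L$. The lower bound thus forces $s\ge1/5$. The points $(0,0)$ and $(1,0)$ are at distance $1$, but their indices differ by $M+1$. The upper bound forces $M+1\le10C$, a contradiction. □

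The proof covers every rule that selects an axis point and assigns each axis point to itself. This includes the source's median rule.

**Choosing Axis Endpoints.** The source's selection procedure can return exactly these axes. Started at $q$, it takes farthest points and obtains $p$ and then $q$. It next chooses a point beaten by as many points as possible.

The point $(0,L)$ is beaten by every $c_j$. At each integer height $h$ with $|h|<L$, it is also beaten by all lattice points in an open interval of length $2\sqrt{2L^2-h^2}-2L$, which lies inside the diamond.

Any $x\in X$ other than $(0,\pm L)$ has mean distance $r<\sqrt2L-1/2$ to $p$ and $q$. By convexity, it suffices to check this at $p$, $q$ and $(\pm1,\pm(L-1))$. Since $r\mapsto\sqrt{r^2-h^2}$ is concave, the part of the lens of $x$ at height $h$, if nonempty, lies in an interval of length at most $2\sqrt{r^2-h^2}-2L$. This interval is shorter than the previous one by more than $1$, so it contains no more lattice points.

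Thus one of $(0,\pm L)$ is a maximizer, and the other is the point farthest from it. No third axis is added, because no point $y$ outranks a point $x$ from all four endpoints. Otherwise the half-plane of points at least as close to $y$ as to $x$ would contain the whole diamond, including $x$.

The minimal embedding dimension is $2$, since four different points occur as unique farthest points and a line allows only two. Ties are inessential: a small generic perturbation that keeps the four endpoints on the coordinate axes preserves the hypotheses and both axes.

## 3 Embedding by Doubling

**General Approach.** We now drop both straightness and (H2). Counting axis points is then unreliable, so we compute the binary digits of their positions. The first digit of a point records which endpoint is nearer. Doubling its distance from that endpoint exposes the next digit. Each doubling is accurate to $O(\epsilon)$, and later errors are discounted by powers of two.

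**Lemma 2 (Ruler).** *Assume (H1). Let $p\in X$ and $R_p=\max_{x\in X}\|x-p\|$. With $O(n\log n)$ comparisons one can compute numbers $\rho_p(x)$ such that*
$$\big|R_p\,\rho_p(x)-\|x-p\|\big|\le20\epsilon\qquad\text{for all }x\in X.$$

*Proof.* Sort $X$ from $p$, let $q$ be the last point, sort $X$ from $q$, and form the axis. Its length is $m=R_p$. For the analysis, put $p$ at the origin. Give each axis point $a$ the digit $b(a)=0$ if $r_a(p)<r_a(q)$, and $b(a)=1$ otherwise. We construct a map $T$ from the axis to itself with
$$\big|\,2\|a\|-m\,b(a)-\|Ta\|\,\big|\le18\epsilon. \tag{5}$$

Let $T$ fix $p$ and $q$. Suppose $a\ne p$ and $b(a)=0$. Call an axis point $c$ *near* if $r_a(c)<r_a(p)$. Then $a$ is near and $q$ is not. Binary search between them finds a near point $c$ whose successor $z$ is not near; this does not require nearness to be monotone. Set $Ta=z$. By (3) and the triangle inequality,
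$$\|z\|\le\|c\|+2\epsilon\le2\|a\|+2\epsilon.$$

For the reverse bound, (3) shows that every axis point $a_j\ne p$ satisfies
$$\Big\|\frac{a_j}{\|a_j\|}-\frac qm\Big\|^2=\frac{2(\|a_j\|-t_j)}{\|a_j\|}\le\frac{4\epsilon}{\|a_j\|}.$$
Since $\|z\|\ge\|a\|$, the unit vectors along $a$ and $z$ are at squared distance at most $16\epsilon/\|a\|$. Their inner product is therefore at least $1-8\epsilon/\|a\|$. As $z$ is not near, $\|z-a\|\ge\|a\|$, which means $\|z\|^2\ge2\langle a,z\rangle$. Dividing by $\|z\|$ gives
$$\|z\|\ge2\|a\|-16\epsilon.$$
This proves (5) when $b(a)=0$.

When $b(a)=1$, exchange the roles of $p$ and $q$ to obtain
$$-16\epsilon\le\|Ta-q\|-2\|a-q\|\le2\epsilon.$$
By (3), each axis point $c$ has $\|c-q\|-(m-\|c\|)\in[0,2\epsilon]$. Substituting shows that $2\|a\|-m-\|Ta\|\in[-18\epsilon,6\epsilon]$, which completes (5).

Now define, for axis points,
$$\rho_p(a)=\sum_{l\ge0}2^{-l-1}\,b(T^la).$$
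Apply (5) at $T^la$, multiply by $2^{-l-1}$, and sum over $l$. The norms telescope, leaving $\big|\|a\|-m\rho_p(a)\big|\le18\epsilon$.

Give every other $x\in X$ the value of the last axis point that precedes it in $r_p$. Since $q$ is last, $x$ is ranked between two consecutive axis points. By (3), this adds at most $2\epsilon$ to the error.

The cost is two sorts and at most $n$ binary searches. The digits are eventually periodic, so the series can be summed exactly without further comparisons. □

**Choosing Embedding Coordinates.** It remains to put the rulers of the $2d$ endpoints on a common scale and apply the law of cosines. Let $D$ be the diameter of $X$, let $\lambda=\min_i m_i$, and call $\kappa=D/\lambda\ge1$ the aspect ratio.

**Theorem 2.** *Assume (H1) and (H3). From the endpoints and $O(dn\log n)$ comparisons, without knowing $\epsilon$, one can compute an embedding such that some $s$ satisfies, for all $x,y\in X$ and all $i$,*
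$$|s\hat x_i-x'_i|\le C\kappa^2\epsilon,\qquad \big|\,s\|\hat x-\hat y\|-\|x-y\|\,\big|\le2C\kappa^2\epsilon\sqrt d.$$
*Here $C$ is an absolute constant. In other words, (1) and (2) hold with $k$ replaced by $1$ and $\epsilon$ replaced by $C\kappa^2\epsilon$.*

*Proof.* Build a ruler at each endpoint. For an endpoint $p$, let $o$ be whichever of $p_1,q_1$ ranks farther from $p$, and let $o'$ be the other. Define
$$\delta_p(x)=\frac{\rho_p(x)}{\rho_p(o)}\cdot\frac{\rho_o(p)}{\rho_o(o')},\qquad
\hat x_i=\frac{\delta_{p_i}(x)^2-\delta_{q_i}(x)^2+\delta_{p_i}(q_i)^2}{2\,\delta_{p_i}(q_i)}.$$
Output zero if a denominator vanishes. If $\epsilon>\lambda/80$, then $80\kappa^2\epsilon\ge D$, and the bounds hold trivially with $s=0$. So assume $\epsilon\le\lambda/80$ and take $s=m_1$. All implied constants below are absolute.

Write $f_p=R_p\rho_p$, so that $f_p(x)$ is within $20\epsilon\le\lambda/4$ of $\|x-p\|$. Then
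$$s\,\delta_p(x)=f_p(x)\cdot\frac{f_o(p)}{f_p(o)}\cdot\frac{m_1}{f_o(o')}.$$
We have $\|o-p\|\ge m_1/2\ge\lambda/2$ and $\|o-o'\|=m_1$. Both fractions are therefore $1+O(\epsilon/\lambda)$, and they are at least $1/3$ and $4/5$ respectively. It follows that
$$\big(s\,\delta_p(x)\big)^2=\|x-p\|^2+O(D^2\epsilon/\lambda),\qquad s\,\delta_{p_i}(q_i)=m_i\big(1+O(\epsilon/\lambda)\big)\ge m_i/5.$$
In particular, no denominator vanishes.

The law of cosines gives $\|x-p_i\|^2-\|x-q_i\|^2+m_i^2=2m_ix'_i$. Hence
$$s\hat x_i=\frac{2m_ix'_i+O(D^2\epsilon/\lambda)}{2s\,\delta_{p_i}(q_i)}=x'_i+O(\kappa^2\epsilon).$$
By (H3), the map $x\mapsto(x'_1,\ldots,x'_d)$ is an isometry. The distance bound now follows from the triangle inequality. □

**Discussion.** The source concludes from (2) that distances are recovered up to scale as $\epsilon\to0$. That would not follow even if (2) were true, because the factor $k$ remains in the limit. Theorem 2 does give this conclusion when the aspect ratio stays bounded. Its additive error is larger than the one claimed in (2), and I have not tried to optimize the factor $C\kappa^2$.

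## 4 Conclusion

The printed guarantee fails because an index along an approximate axis need not measure distance along it. For straight axes it does, and the guarantee follows, with the corrected constants, from Lemma 1 and a count. For general axes, the same lemma and a doubling map recover the metric within the original $O(dn\log n)$ comparison budget.
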